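# The hole in the non-backtracking spectrum and how it closes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the mean degree $d$ of an Erdős–Rényi graph or a two-block stochastic block model is much larger than $\log n$, the disc of radius $\sqrt d$ is essentially free of non-backtracking eigenvalues. We determine the shape of this hole for smaller diverging $d$. At $d=\frac{2}{1-\log 2}\log n$, two slits start to grow along the imaginary axis, and at $d=\log n$ they cut the disc in two. The hole then shrinks through infinitely many transitions, at $d\asymp(\log n)^{1/k}$ for $k=2,3,\dots$. Between consecutive transitions it is bounded by an explicit curve, the first being Bernoulli's lemniscate. Eigenvalues on these curves are produced by means of Cartan's theorem on sums of zero-free functions.

## 1. Introduction

The non-backtracking operator $B$ of a finite graph $G=(V,E)$ is indexed by directed edges, with entries $B_{(x,y),(x',y')}=\mathbf 1_{y=x',\,x\ne y'}$. If $A$ is the adjacency matrix and $D=\operatorname{diag}(d_x)$ the degree matrix, the Ihara–Bass formula [3, 12] reads

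$$\det(zI-B)=(z^2-1)^{|E|-|V|}\det(z^2I-zA+D-I).\tag{1.1}$$

For random graphs of mean degree $d$, the spectrum outside the circle $|z|=\sqrt d$ is well understood, even when $d$ is bounded [4, 5, 13, 16]. Much less is known inside. For $d=\omega(\log n)$, Wang and Wood [18] showed that the bulk lies on the circle. Coste and Zhu [7] proved in the same regime that the interior is empty, apart from $\pm1$ and one real "insider" created by the communities. Both proofs need all degrees to be $(1+o(1))d$. For bounded $d$, in contrast, cavity computations and simulations show a two-dimensional spectrum [15].

We ask what becomes of the hole found in [7] between these two situations. To our knowledge, the only available restriction on non-real interior eigenvalues when $d=O(\log n)$ is the deterministic bound $|z|\ge\sqrt{d_{\min}-1}$ of [12]. It is empty below the connectivity threshold.

**Notations.** Limits are taken as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$. We write $\|\cdot\|$ for the spectral norm, $\arg$ for the principal argument, and $\mathbb D^*=\{w:0<|w|<1\}$. Constants $C$ do not depend on $n$ and may change from line to line.

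### 1.1. Setting: the SBM at and below the logarithmic scale

The graph $G$ has two blocks of $n/2$ vertices. Edges are independent, with probability $p$ inside a block and $q$ across blocks. We put $d=n(p+q)/2$ and keep $\rho=(p-q)/(p+q)\in(-1,1)$ fixed. The case $\rho=0$ is the Erdős–Rényi graph. We consider the following regimes:

- $(\mathrm A_0)$: $d/\log n\to b\in(0,\infty)$.
- $(\mathrm A_k)$, for an integer $k\ge1$: $d^k=o(\log n)$ and $\log n=o(d^{k+1})$.
- $(\mathrm A_\infty)$: $d\to\infty$ and $d=(\log n)^{o(1)}$.

Let $h(a)=a\log a-a+1$. For $b>1$, let $a_b\in(0,1)$ solve $b\,h(a_b)=1$, and for $b\le1$ let $a_b=0$. Then $a_b<1/2$ exactly when

$$b<b_*:=\frac{2}{1-\log2}\approx6.52 .$$

### 1.2. Main results

Define

$$\begin{aligned}
\Omega_0&=\mathbb D^*\setminus\Big\{\pm \mathrm i\sqrt{\tfrac a{1-a}}\;:\;a_b\le a<\tfrac12\Big\},\\
\Omega_k&=\big\{w\in\mathbb D^*:\;k\,|\arg w^2|+|\arg(1-w^2)|<\pi\big\}\qquad(1\le k<\infty),\\
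\Omega_\infty&=\mathbb D^*\cap\mathbb R .
\end{aligned}$$

**Theorem 1.1.** *Assume $(\mathrm A_k)$ for some $k\in\{0,1,2,\dots,\infty\}$.*

1. *For every compact $K\subset\Omega_k$, w.h.p. $B/\sqrt d$ has no eigenvalue in $K$.*
2. *For every open disc $U$ centred at a point of $\partial\Omega_k\cap\mathbb D^*$, w.h.p. $B/\sqrt d$ has an eigenvalue in $U$.*
3. *For every compact $K\subset\mathbb D^*$, w.h.p. $B/\sqrt d$ has only $o(n)$ eigenvalues in $K$.*

Thus $\Omega_k$ is free of eigenvalues and cannot be extended across any of its boundary points in $\mathbb D^*$. By part 3, the eigenvalues that bound it are too few to affect the empirical spectral distribution. The real insiders of [7] sit at the origin on this scale. The successive shapes are as follows.

| Mean degree | The hole |
|---|---|
| $b\log n$, $b\ge b_*$ | the whole punctured disc |
| $b\log n$, $1<b<b_*$ | the punctured disc with two slits starting at $\pm\mathrm i$ |
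| $b\log n$ with $b\le1$, or $\sqrt{\log n}\ll d\ll\log n$ | two half-discs |
| $(\log n)^{1/3}\ll d\ll(\log n)^{1/2}$ | the part of the disc inside the lemniscate $\lvert1-w^2\rvert=1$ |
| $(\log n)^{1/(k+1)}\ll d\ll(\log n)^{1/k}$ | two petals along the real axis, of angle $\pi/k$ at $0$ |
| $(\log n)^{o(1)}$ | only the real diameter, without $0$ |

In the first three rows, $\mathbb D^*\setminus\Omega_k$ has empty interior, so the theorem identifies the whole limit of the spectrum in $\mathbb D^*$. Combined with the bound of [12], it shows that for $1<b<b_*$ the smallest modulus of a non-real eigenvalue of $B$ is $(1+o(1))\sqrt{d\,a_b/(1-a_b)}$ w.h.p.

**Remark 1.2.** Two questions are left open. For $k\ge2$, we do not prove that eigenvalues fill the interior of $\mathbb D^*\setminus\Omega_k$. In the windows $d\asymp(\log n)^{1/k}$ with $k\ge2$, our proof gives part 1 for $\Omega_k$, but not the exact shape of the hole.

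The following heuristic explains the formula. Consider a spherically symmetric tree whose $j$-th sphere has $t_jd^j$ vertices, with $t_j=t_k$ for $j\ge k$. It has a square-summable radial eigenfunction at $z=w\sqrt d$ when $u=w^2$ solves

$$1+\frac u{t_1}+\dots+\frac{u^{k-1}}{t_{k-1}}+\frac{u^k}{t_k(1-u)}=0 .$$

For $w\in\Omega_k$ all terms lie in a cone of angle less than $\pi$, so they cannot cancel. Prescribing $k$ spheres has probability $e^{-\Theta(d^k)}$, so such trees occur in $G$ when $d^k\ll\log n$.

### 1.3. Complex insiders and degree fluctuations

The non-backtracking operator is valued in community detection because its outliers ignore degree fluctuations. Inside the circle it is more sensitive to them than the adjacency matrix is. Alt, Ducatez and Knowles [1] showed for Erdős–Rényi graphs that $A$ acquires extra outliers from vertices of degree above $2d$, which exist for $b<1/(\log4-1)\approx2.59$. Our slits come from vertices of degree below $d/2$, which exist as soon as $b<b_*$. The new eigenvalues are not real, so they do not affect the eigenvalue counts for the Bethe Hessian at a real parameter, studied in [8, 17].

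Isolating the vertices of atypical degree is in the spirit of [1], and the tree recursion below is a form of those in [2, 15]. Invariant regions and normal families are standard tools for zeros of graph polynomials, see for instance [14].

The main difficulty is part 2. The problem is not normal, so an approximate eigenvector does not give an eigenvalue. Resonances of different trees also crowd along $\partial\Omega_k$, so there is no gap in which to count multiplicities as in [7]. Instead, we couple many graphs, each distributed almost as $G$, whose determinants satisfy exact linear relations. Cartan's theorem then prevents a positive proportion of these determinants from being zero-free.

**Organization of the paper.** Section 2 is deterministic: it reduces the problem to a forest and analyses that forest. Section 3 contains the probabilistic estimates. Theorem 1.1 is proved in Section 4.

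## 2. Perturbation of the non-backtracking spectrum by a forest

### 2.1. Removing the regular part

Throughout, $u=w^2$, $\mathcal A=A/\sqrt d$ and

$$Q(w)=uI-w\mathcal A+(D-I)/d .$$

By (1.1), away from $\pm1/\sqrt d$ the eigenvalues of $B/\sqrt d$ are the zeros of $\det Q$, with multiplicity.

A set $S\subset V$ is *$R$-closed* if no non-backtracking walk of length between $2$ and $R$ has both ends in $S$ (possibly equal) and all its other vertices in $W=V\setminus S$. In this section we consider a sequence of pairs $(G,S)$, with $d\to\infty$, such that:

- **(H1)** $\max_{x\in W}|d_x/d-1|\to0$.
- **(H2)** The induced graph $G[S]$ is a forest, and $S$ is $R$-closed with $R\to\infty$.
- **(H3)** For some $\varepsilon\to0$, every eigenvalue of $\mathcal A_{WW}$ has modulus at most $2+\varepsilon$ or at least $1/\varepsilon$.

Choose a root in each component of $G[S]$. All estimates will be uniform in this choice. For $x\in S$, let $\operatorname{ch}(x)$ be its set of children, $n_x$ the number of its descendants including itself, and $r_x$ its number of neighbours in $W$. Let $P$ be the coordinate projection onto the roots, and define the $S\times S$ matrices

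$$\Delta=\operatorname{diag}(r_x/d),\qquad\Lambda=\Delta+P,\qquad F=\operatorname{diag}\Big(u+\frac{|\operatorname{ch}(x)|+(1-u)r_x}{d}\Big)-w\mathcal A_{SS}.$$

**Proposition 2.1.** *Uniformly on compact subsets of $\mathbb D^*$, we have $\|Q_{WW}^{-1}\|=O(1)$, and the Schur complement $\widetilde F=Q_{SS}-Q_{SW}Q_{WW}^{-1}Q_{WS}$ satisfies*

$$\widetilde F=F+\Lambda^{1/2}\mathcal E\Lambda^{1/2},\qquad\|\mathcal E\|=o(1).$$

*Proof.* Let $f_w(t)=(1+w^2-wt)^{-1}$. Its pole $w+1/w$ stays in a compact set disjoint from $[-2,2]$. By (H3), $f_w$ is bounded on the spectrum of $\mathcal A_{WW}$. By (H1), $Q_{WW}^{-1}=f_w(\mathcal A_{WW})+o(1)$ in norm.

Let $W'$ be the set of vertices of $W$ adjacent to $S$. By (H2), each has exactly one neighbour in $S$. Hence all degrees in $G[W]$ are $(1+o(1))d$. Moreover $\mathcal A_{WS}=\Psi\Delta^{1/2}$, where the nonzero columns of $\Psi$ are orthonormal and supported on $W'$.

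Fix $j$, and consider a walk of length $j$ in $G[W]$ between two vertices of $W'$. Erasing its backtracks leaves the trivial walk, since otherwise adding one step into $S$ at each end would contradict (H2). So the walk lifts to a closed walk in the universal cover of $G[W]$. Counting closed walks in that tree shows that the $W'\times W'$ block of $\mathcal A_{WW}^j$ is diagonal, with entries converging uniformly to the $j$-th moment of the semicircle law $\mu_{\rm sc}$ on $[-2,2]$.

The spectral measure of $\mathcal A_{WW}$ at a unit vector $v\in\mathbb C^{W'}$ therefore converges weakly to $\mu_{\rm sc}$, uniformly in $v$. The functions $f_w$ are bounded on the spectrum and equicontinuous near $[-2,2]$, so

$$\langle v,f_w(\mathcal A_{WW})v\rangle\to\int f_w\,\mathrm d\mu_{\rm sc}=1$$

uniformly in $v$ and $w$. The norm of a matrix is at most twice its numerical radius, so the $W'\times W'$ block of $Q_{WW}^{-1}$ is $I+o(1)$. Thus $\widetilde F=Q_{SS}-u\Delta+\Delta^{1/2}\,o(1)\,\Delta^{1/2}$. Finally $Q_{SS}-u\Delta=F-P/d$, and the diagonal matrices $\Delta$ and $P$ are both bounded by $\Lambda$. ∎

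### 2.2. Small trees do not resonate

Define recursively, starting from the leaves,

$$s_x=\frac1d\Big((1-u)r_x+\sum_{y\in\operatorname{ch}(x)}c_y\Big),\qquad\pi_x=u+s_x,\qquad c_x=\frac{s_x}{\pi_x}=1-\frac u{\pi_x}.\tag{2.1}$$

Suppose that no $\pi_x$ vanishes. Let $\Pi=\operatorname{diag}(\pi_x)$, and let $Z_{yx}=w/(\sqrt d\,\pi_y)$ for $y\in\operatorname{ch}(x)$, with all other entries zero. Comparing entries gives

$$F=(I-Z)^{\mathsf T}\,\Pi\,(I-Z).\tag{2.2}$$

We call the forest *stable on $K$* if, for large $n$ and all $w\in K$, we have $\min_x|\pi_x|\ge1/C$ and $\|\Lambda^{1/2}F^{-1}\Lambda^{1/2}\|\le C$.

**Theorem 2.2.** *The forest is stable on a compact set $K$ in each of the following cases:*

- *(a) $K\subset\Omega_k$ with $1\le k<\infty$, and all components have size $o(d^k)$.*
- *(b) $K\subset\Omega_0$, all components have size $o(d)$, and $\min_xd_x\ge(a_b-o(1))d$.*
- *(c) $K\subset\Omega_\infty$.*

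*Proof.* We begin with a norm bound. Put

$$\beta_0(x)=\frac{r_x}d,\qquad\beta_{j+1}(x)=\frac{|u|}d\sum_{y\in\operatorname{ch}(x)}\frac{\beta_j(y)}{|\pi_y|^2}.$$

The columns of $\Delta^{1/2}Z^j$ have disjoint supports and squared norms $\beta_j(x)$. Also $PZ=0$. Expanding $(I-Z)^{-1}=\sum_jZ^j$ in (2.2), we obtain

$$\|\Lambda^{1/2}F^{-1}\Lambda^{1/2}\|^{1/2}\le\big\|\Lambda^{1/2}(I-Z)^{-1}|\Pi|^{-1/2}\big\|\le\max_x|\pi_x|^{-1/2}+\sum_{j\ge0}\max_x\Big(\frac{\beta_j(x)}{|\pi_x|}\Big)^{1/2}.\tag{2.3}$$

In cases (a) and (b) we will show that

$$|\pi_x|\ge(1+r_x/d)/C\quad\text{for all }x\in S.\tag{2.4}$$

By induction on $j$, this implies

$$\beta_j(x)\le(C/d)^j\,n_x\qquad(j\ge1).\tag{2.5}$$

*Case (a).* By conjugation we may assume $\operatorname{Im}u\ge0$. Put $\theta=\arg u$, $\phi=-\arg(1-u)$, and

$$\gamma=\min_K\cos\frac{k|\arg u|+|\arg(1-u)|}2>0,\qquad\mu=\frac\gamma2\min_K|u| .$$

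For $0\le j\le k-1$, consider the convex cone

$$\Gamma_j=\{re^{-\mathrm it}:r\ge0,\ 0\le t\le\phi+j\theta\}.$$

Each of these contains $1-u$. The number $u$ and the cone $\Gamma_{k-1}$ lie in a common cone of angle $k\theta+\phi$. Projecting on its bisector gives

$$\Big|\sum_iz_i\Big|\ge\gamma\sum_i|z_i|\qquad\text{for }z_i\in\Gamma_{k-1}\cup\{u\}.\tag{2.6}$$

If $0\neq s\in\Gamma_j$, then $\arg(u+s)$ lies between $\arg s$ and $\theta$. So $\varphi(s)=s/(u+s)$ maps $\Gamma_j$ into $\Gamma_{j+1}$ for $j\le k-2$.

We prove $|\pi_x|\ge\mu$ by induction from the leaves. Assume it for all strict descendants $y$ of $x$, and put $e_j(y)=\operatorname{dist}(c_y,\Gamma_j)$. Then $e_0(y)\le|c_y|\le2/\mu$. Let $s'$ be the point of $\Gamma_j$ nearest to $s_y$. By (2.6), $|u+s'|\ge\mu$. Since the distance to a convex cone is subadditive and positively homogeneous,

$$e_{j+1}(y)\le|\varphi(s_y)-\varphi(s')|=\frac{|u|\,|s_y-s'|}{|\pi_y|\,|u+s'|}\le\frac1{\mu^2d}\sum_{v\in\operatorname{ch}(y)}e_j(v).$$

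Hence $e_{k-1}(y)\le2\mu^{1-2k}n_y/d^{k-1}$. Set

$$\delta_x=4\mu^{1-2k}\frac{n_x}{d^k}=o(1),\qquad t_x=\frac1d\Big(|1-u|\,r_x+\sum_{y\in\operatorname{ch}(x)}|c_y|\Big).$$

Replacing each $c_y$ by its nearest point in $\Gamma_{k-1}$ changes $s_x$ and $t_x$ by at most $\delta_x/2$. So (2.6) yields, for large $n$,

$$|s_x|\ge\gamma t_x-\delta_x,\qquad|\pi_x|\ge\gamma(|u|+t_x)-\delta_x\ge\mu+\gamma t_x.\tag{2.7}$$

This closes the induction and proves (2.4).

By (2.5), the terms $j\ge k$ of (2.3) have a bounded sum. For the others, the first inequality in (2.7) gives

$$\frac{t_y+\delta_y}{|\pi_y|^2}\le C(|c_y|+\delta_y).$$

Since $\sum_{y\in\operatorname{ch}(x)}\delta_y\le\delta_x$, induction on $j$ shows that $\beta_j(x)\le C^{j+1}(t_x+\delta_x)$. By (2.7), this is $O(|\pi_x|)$ for $j<k$.

*Case (b).* By the definition of $\Omega_0$, the function $|u+a(1-u)|/(1+a)$ is positive on the compact set $K\times[a_b,\infty]$. So for some $\mu>0$ and large $n$,

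$$|u+(1-u)d_x/d|\ge2\mu(1+d_x/d)\quad\text{for all }x.$$

If $|\pi_y|\ge\mu$ for all children $y$ of $x$, then the $c_y$ are bounded and $\pi_x=u+(1-u)d_x/d+O(n_x/d)$. By induction, $|\pi_x|\ge\mu(1+d_x/d)$ for all $x$. This gives (2.4), which bounds the term $j=0$ of (2.3). The other terms are bounded by (2.5).

*Case (c).* Here $0<u<1$, so inductively $s_x\ge0$ and $\pi_x\ge u$. By (2.2), $F$ is positive definite. For real $\psi$,

$$\psi^{\mathsf T}F\psi=\sum_{x\in S}\sum_{y\in\operatorname{ch}(x)}\big(w\psi_y-\psi_x/\sqrt d\big)^2+\psi^{\mathsf T}\big(uP+(1-u)\Delta\big)\psi .$$

Thus $F\succeq\min(u,1-u)\Lambda$, which gives the norm bound. ∎

**Corollary 2.3.** *Suppose the forest is stable on a compact set $K\subset\mathbb D^*$. Then $Q(w)$ is invertible on $K$ for large $n$, and for any roots $x,x'$,*

$$(Q^{-1})_{xx'}=\mathbf 1_{x=x'}/\pi_x+o(1).$$

*Proof.* Let $M=\Lambda^{1/2}F^{-1}\Lambda^{1/2}$. By Proposition 2.1,

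$$\det Q=\det Q_{WW}\,\det\widetilde F,\qquad\det\widetilde F=\det(I+M\mathcal E)\prod_{x\in S}\pi_x,\tag{2.8}$$

and $\|M\mathcal E\|=o(1)$, so $Q$ is invertible. The $S\times S$ block of $Q^{-1}$ is $\widetilde F^{-1}$, and

$$\Lambda^{1/2}\widetilde F^{-1}\Lambda^{1/2}=(I+M\mathcal E)^{-1}M=M+o(1).$$

It remains to note that $\Lambda_{xx}\ge1$ at roots, and that $PF^{-1}P=P\Pi^{-1}P$ because $PZ=0$. ∎

### 2.3. Sums of zero-free functions

We use the following theorem of Cartan [6], in the form stated in [10, 11].

*Let $f_1^{(n)},\dots,f_r^{(n)}$ be holomorphic and zero-free in an open disc $U$, with $f_1^{(n)}+\dots+f_r^{(n)}=0$. After passing to a subsequence, the set $\{1,\dots,r\}$ either is a C-class or contains two disjoint C-classes.*

Here a set $\mathcal C$ of indices is a *C-class* if, for some $j\in\mathcal C$, the ratios $f_i^{(n)}/f_j^{(n)}$ with $i\in\mathcal C$ are locally uniformly bounded in $U$ and their sum tends to $0$ locally uniformly.

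**Lemma 2.4.** *In this situation, suppose that for all $i\ne j$ the ratio $f_i^{(n)}/f_j^{(n)}$ converges on a nondegenerate segment $K\subset U$ to a rational function $\varrho_{ij}$. Then some $\varrho_{ij}$ with $i\ne j$ has no pole in $U$.*

*Proof.* A C-class has at least two elements. So for some $i\ne j$, a subsequence of $f_i^{(n)}/f_j^{(n)}$ is locally bounded in $U$. It has a holomorphic limit point, which agrees with $\varrho_{ij}$ on $K$ and hence on $U$. ∎

## 3. The stochastic block model at and below the logarithmic scale

In this section $d\to\infty$ and $d=O(\log n)$.

### 3.1. Clusters of atypical vertices

**Proposition 3.1.** *There are deterministic sequences $R\to\infty$ and $\xi\ge d^{-1/4}$, and a set $S=S(G)$, such that w.h.p. the following hold.*

1. *$S$ is $R$-closed and contains every vertex with $|d_x-d|>d/R$, and $G[S]$ is a forest.*
2. *For every $t\ge1$, at most $ne^{-\xi dt}$ vertices lie in components of $G[S]$ of size at least $t$.*

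*In particular $|S|=o(n)$, and all components have size at most $\log n$. If $\log n=o(d^{k+1})$ for a given $k\ge1$, we can also arrange that all components have size $o(d^k)$.*

*Proof.* First fix $R\ge2$, and call $x$ *atypical* if $|d_x-d|>d/R$. Let $T$ be a connected graph with at most one cycle, on $s\le\log^2n$ of the vertices. Call $T$ *heavy* if $T\subset G$ and at least $s/R$ of its vertices are atypical.

For large $d$, at most $4Rs/d\le s/(2R)$ vertices have degree at least $d/(2R)$ in $T$. So if $T$ is heavy, it has a set $Y$ of at least $s/(4R)$ vertices whose degrees in $G\setminus E(T)$ all deviate from $d$ by more than $d/(2R)$, in the same direction. The sum of these degrees is independent of the event $T\subset G$. It is a sum of independent variables in $[0,2]$, with mean $(1+o(1))|Y|d$. Bernstein's inequality and a union bound over $Y$ give

$$\mathbb P(T\text{ is heavy}\mid T\subset G)\le2^{s+1}e^{-4\xi ds}$$

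for some $\xi=\xi(R)>0$.

There are at most $(en)^s$ labelled trees of size $s$, each has at most $s^2$ unicyclic extensions, and $p,q\le2d/n$. For large $d$, the expected numbers of heavy trees and heavy unicyclic graphs of size $s$ are therefore at most $ne^{-3\xi ds}$ and $e^{-3\xi ds}$. By Markov's inequality, w.h.p. there is no heavy unicyclic graph, and for every $s$ there are at most $ne^{-2\xi ds}$ heavy trees of size $s$. In particular, heavy trees have size at most $\log n$.

On this event we grow a subgraph $H$, starting from the atypical vertices and no edges. Suppose that some non-backtracking walk of length between $1$ and $R$ has its ends in $H$, has its other vertices outside $H$, and is not an edge of $H$. We then add the first such walk, in a fixed order, to $H$, and repeat.

We claim that at all times each component of $H$ is a tree of size at most $Rm-(R-1)$, where $m$ is its number of atypical vertices, and also of size at most $\log n$. This holds initially. One step adds at most $R-1$ vertices to the union of one or two components. The new component thus has size at most $\min(Rm,\,2\log n+R)$. If it had a cycle, it would have a heavy spanning unicyclic subgraph. So it is a heavy tree, and the walk joined two different components. Both size bounds follow.

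Let $S$ be the final vertex set. Then $H=G[S]$ and assertion 1 holds. Assertion 2 follows from $\sum_{s\ge t}s\,e^{-2\xi ds}\le e^{-\xi dt}$.

Finally, let $R\to\infty$ so slowly that these conclusions still hold w.h.p. and $\xi(R)\ge d^{-1/4}$. If $\log n=o(d^{k+1})$, we also require $\log n=o(\xi d^{k+1})$. By assertion 2, components then have size at most $\log n/(\xi d)=o(d^k)$. ∎

### 3.2. Spectrum of the regular part

**Proposition 3.2.** *W.h.p. the pair $(G,S(G))$ satisfies (H1)–(H3).*

*Proof.* Only (H3) remains. The matrix $X=(A-\mathbb EA)/\sqrt d$ has independent centred entries up to symmetry, with $|X_{xy}|\le d^{-1/2}$, $\mathbb EX_{xy}^2\le2/n$ and $\sum_y\mathbb EX_{xy}^2\le1$. We use two results of [4] on its weighted non-backtracking matrix $B_X$.

- By [4, Theorem 2.5], the spectral radius of $B_X$ is at least $1+\varepsilon$ with probability at most $Cn^{3-c\sqrt d\log(1+\varepsilon)}$, for universal $C,c>0$.
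- By [4, Lemma 4.1], a number $\lambda$ with $|\lambda|>d^{-1/2}$ is an eigenvalue of $B_X$ if and only if the following matrix is singular:

$$L(\lambda)_{xy}=\mathbf 1_{x=y}\Big(1+\sum_v\frac{X_{xv}^2}{\lambda^2-X_{xv}^2}\Big)-\frac{\lambda X_{xy}}{\lambda^2-X_{xy}^2}.$$

Fix $\varepsilon>0$. Since $L(\lambda)\to I$ as $\lambda\to\pm\infty$, w.h.p. $L(\lambda)$ is positive definite at $\lambda=\pm(1+\varepsilon)$.

For $x\in W$ we have $\sum_vX_{xv}^2\le1+o(1)$ and $\sum_v|X_{xv}|^3=o(1)$. Restricting $L(\lambda)$ to $W$ therefore gives $X_{WW}/\lambda\preceq(2+o(1))I$. As $\varepsilon$ is arbitrary, $\|X_{WW}\|\le2+o(1)$ w.h.p.

Since $|S|=o(n)$, the nonzero eigenvalues of $(\mathbb EA+pI)_{WW}$ are $(1+o(1))d$ and, if $\rho\ne0$, also $(\rho+o(1))d$. Weyl's inequalities now give (H3). ∎

### 3.3. Planting two trees

Fix an integer $\kappa\ge1$, numbers $a_1,\dots,a_{\kappa-1}\in(0,\infty)\setminus\{1\}$, and an interval $\mathcal I=[\alpha^-,\alpha^+]\subset(0,\infty)\setminus\{1\}$. Assume that

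$$d^\kappa=o(\log n),\qquad\text{or}\qquad(\mathrm A_0)\text{ holds},\ \ \kappa=1,\ \ \mathcal I\subset(a_b,1).\tag{3.1}$$

Let $T_\ell$ be the tree of depth $\kappa$ whose root has $\ell$ children and whose vertices at depth $j$ have $\lfloor a_jd\rfloor$ children, for $1\le j<\kappa$. Its vertices of depth less than $\kappa$ are *internal*. A vertex of a graph has *type $\ell$* if it is the root of a copy of $T_\ell$ whose internal vertices have no further incident edges. Such a copy is unique.

Put $\bar\alpha=\alpha^-+\alpha^+$ and $m=\lfloor\bar\alpha d\rfloor$. An *$\ell$-pair* is a pair $(x,x')$ of vertices of the first block, of types $\ell$ and $m-\ell$, whose trees are vertex-disjoint.

Consider a graph $G^-$ with two isolated vertices $x,x'$ in the first block, together with a list $y_1,\dots,y_m$ of distinct other vertices. For $J\subset[m]$, let $G_J$ be obtained by joining $y_i$ to $x$ if $i\in J$, and to $x'$ otherwise. We call these data a *frame* if $(x,x')$ is a $|J|$-pair in $G_J$.

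This property does not depend on $J$. Neither does $\mathbb P(G=G_J)$, because $x$ and $x'$ are in the same block. We choose a frame at random, with probability proportional to $\mathbb P(G=G_J)$.

**Proposition 3.3.** *Let $J\subset[m]$ be deterministic, with $|J|/d\to\alpha\in\mathcal I$. Then the total variation distance between $G_J$ and $G$ tends to $0$. Moreover, w.h.p. $x$ and $x'$ lie in two different components of the forest on $S(G_J)$, both of size $o(d^\kappa)$.*

*Proof.* Write $\ell=|J|$. Let $X_\ell$ be the number of vertices of type $\ell$ in the first block of $G$, and let $Y$ be the number of $\ell$-pairs. Each graph with a marked $\ell$-pair arises from exactly $\ell!\,(m-\ell)!$ frames. So $G_J$ has density $Y/\mathbb EY$ with respect to $G$, and given $G_J$, the pair $(x,x')$ is uniform among its $\ell$-pairs.

The tree $T_\ell$ has polylogarithmic size. If $m_v$ denotes the number of children of $v$, exploring the neighbourhood of a vertex gives

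$$\mathbb EX_\ell=(1+o(1))\,\frac n2\prod_{v\text{ internal}}e^{-d}\frac{d^{m_v}}{m_v!}\ \ge\ ne^{-Cd^\kappa}.\tag{3.2}$$

In the second case of (3.1), Stirling's formula gives $\mathbb EX_\ell=n^{1-bh(\alpha)+o(1)}$ with $bh(\alpha)<1$. In both cases, $\mathbb EX_\ell$ is at least a positive power of $n$. The same holds for $X_{m-\ell}$, since $\bar\alpha-\alpha\in\mathcal I$.

For two vertex-disjoint labelled trees, the events that they occur with no further edges at internal vertices share only polylogarithmically many non-edges. Their joint probability is thus $1+o(1)$ times the product of their probabilities. Outside an event of probability $n^{-3}$, all degrees are at most $\log^2n$, and then each tree meets at most $(\log n)^C$ others. It follows that

$$\mathbb EX_\ell^2\le(1+o(1))(\mathbb EX_\ell)^2+(\log n)^C\,\mathbb EX_\ell+o(1),\qquad\mathbb EY\le(1+o(1))\,\mathbb EX_\ell\,\mathbb EX_{m-\ell},$$

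and that $Y\ge X_\ell\big(X_{m-\ell}-(\log n)^C\big)$ w.h.p. By Chebyshev's inequality, $X_\ell$ and $X_{m-\ell}$ are concentrated, so $Y/\mathbb EY\ge1-o(1)$ w.h.p. This variable is nonnegative with mean $1$, so it tends to $1$ in $L^1$. This proves the first claim.

Both $x$ and $x'$ belong to $S(G_J)$, because $1\notin\mathcal I$. By Proposition 3.1, w.h.p. at most $n\exp(-d^{\kappa+1/4})$ vertices lie in components of size at least $d^{\kappa-1/2}$. By (3.2), this is negligible compared with $X_\ell$ and $X_{m-\ell}$. Also, at most $X_\ell\log n=o(Y)$ of the $\ell$-pairs lie within a single component. These estimates transfer to $G_J$ by the first claim, and the second claim follows because $(x,x')$ is uniform. ∎

## 4. Proof of Theorem 1.1

### 4.1. Absence of eigenvalues in the hole

By Proposition 3.2, w.h.p. the results of Section 2 apply. We check that the forest is stable on every compact $K\subset\Omega_k$.

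Under $(\mathrm A_k)$ with $1\le k<\infty$, components have size $o(d^k)$, and Theorem 2.2(a) applies. Under $(\mathrm A_\infty)$, Theorem 2.2(c) applies.

Under $(\mathrm A_0)$ we have $\log n=o(d^2)$, so components have size $o(d)$. For $0<a<a_b$, Chernoff's bound gives

$$\mathbb P(d_x\le ad)\le e^{-(1+o(1))d\,h(a)}=o(1/n).$$

Hence $\min_xd_x\ge(a_b-o(1))d$ w.h.p., and Theorem 2.2(b) applies.

In all cases, Corollary 2.3 proves part 1.

### 4.2. Existence of eigenvalues on the boundary

Let $U$ be centred at $w_0\in\partial\Omega_k\cap\mathbb D^*$. We may assume $\overline U\subset\mathbb D^*$.

**Step 1: choice of the tree.** We first find an integer $\kappa\ge1$ and a point $w_1\in U$ such that

$$\frac{w_1^{2\kappa}}{1-w_1^2}=-\tau\quad\text{for some }\tau>0 .$$

If $k<\infty$, take $\kappa=\max(k,1)$ and $w_1=w_0$. If $k=\infty$, take $\kappa$ so large that $U\not\subset\Omega_\kappa$. Since $w_0\in\Omega_\kappa$, the disc then contains a point $w_1\in\partial\Omega_\kappa$, which has the required property.

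Given $a_1,\dots,a_{\kappa-1}>0$, define rational functions of $w$ by

$$\hat c_\kappa=1-u,\qquad\hat\pi_j=u+a_j\hat c_{j+1},\qquad\hat c_j=1-u/\hat\pi_j\quad(1\le j<\kappa),\qquad g=u/\hat c_1 .$$

If $\kappa=1$, then $g=u/(1-u)$, so $-g(w_1)=\tau\in(0,1/2)$. Under $(\mathrm A_0)$ we also have $\tau\ge a_b$.

If $\kappa\ge2$, the relation $1/\hat c_j=1+u/(a_j\hat c_{j+1})$ gives

$$g=\sum_{j=1}^{\kappa-1}\frac{u^j}{a_1\cdots a_{j-1}}+\frac{u^\kappa}{a_1\cdots a_{\kappa-1}(1-u)} .$$

Take $a_1=\dots=a_{\kappa-2}=L$ and $a_{\kappa-1}=\tau L^{1-\kappa}$. As $L\to\infty$, the function $1+g/L$ converges uniformly on $U$ to $1+u^\kappa/(\tau(1-u))$, which vanishes at $w_1$. By Hurwitz's theorem, we can fix a large $L$ such that $-g$ takes the value $L$ in $U$ and no $a_j$ equals $1$.

In both cases $-g(U)$ is open. It therefore contains an interval $\mathcal I=[\alpha^-,\alpha^+]$, with $\alpha^-<\alpha^+$, that satisfies the assumptions of Section 3.3.

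**Step 2: a grid of graphs.** Suppose that part 2 fails. Then there is $\eta>0$ such that, along a subsequence, $\det Q$ is zero-free in $U$ with probability at least $2\eta$. Fix an integer $N>5\eta^{-32}$, and put $\sigma=(\alpha^+-\alpha^-)/(2N^5)$.

Choose disjoint sets $P_0,\dots,P_5\subset[m]$ with $|P_0|=\lfloor\alpha^-d\rfloor$ and $|P_r|=(N-1)N^{r-1}\lfloor\sigma d\rfloor$ for $1\le r\le5$. For $\mathbf i\in\{0,\dots,N-1\}^5$, let $J_{\mathbf i}$ consist of $P_0$ and of the first $i_rN^{r-1}\lfloor\sigma d\rfloor$ elements of each $P_r$. Then

$$|J_{\mathbf i}|=\alpha_{\mathbf i}d+O(1),\qquad\alpha_{\mathbf i}=\alpha^-+\sigma\sum_{r=1}^5i_rN^{r-1}.$$

The numbers $\alpha_{\mathbf i}$ are distinct and lie in $[\alpha^-,\bar\alpha/2)$.

From a single random frame, construct all the graphs $G_{\mathbf i}=G_{J_{\mathbf i}}$ and their matrices $Q_{\mathbf i}$. Let $\mathcal Z$ be the set of $\mathbf i$ for which $\det Q_{\mathbf i}$ is zero-free in $U$. By Proposition 3.3, $\mathcal Z$ has expected density at least $2\eta-o(1)$ in the grid. So it has density at least $\eta$ with probability at least $\eta-o(1)$.

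Also, w.h.p. all $N^5$ graphs satisfy the conclusions of Propositions 3.1–3.3 and, under $(\mathrm A_0)$, the minimum degree bound of Section 4.1. For each large $n$ in the subsequence, we fix a frame with all these properties. The rest of the argument is deterministic.

**Step 3: ratios of determinants.** Choose a nondegenerate closed segment $K\subset U\cap\Omega_k$ that avoids the zeros and poles of the finitely many functions $\hat c_j$, $\hat\pi_j$, $\alpha_{\mathbf i}+g$ and $\bar\alpha-\alpha_{\mathbf i}+g$. In $G_{\mathbf i}$, root the components of $x$ and $x'$ at these two vertices. By Section 4.1 the forest is stable on $K$, so all $1/\pi_y$ and $c_y$ are bounded there.

The internal vertices of the two planted trees have atypical degrees, so they belong to $S$. Consider the tree at $x$, and set $\hat\pi_0=u+\alpha_{\mathbf i}\hat c_1$. If $y$ has depth $\kappa-1$, then all but at most $n_y$ of its children in the planted tree lie in $W$. By (2.1), $\pi_y=\hat\pi_{\kappa-1}+O(n_y/d)$.

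At each depth $j\ge1$ we have $|c_y-\hat c_j|\le C|\pi_y-\hat\pi_j|$. Summing over children in (2.1) and moving up the tree, we get

$$\pi_y=\hat\pi_j+O\big(n_y/d^{\kappa-j}+1/d\big)\qquad\text{for }y\text{ at depth }j<\kappa.$$

Since $n_x=o(d^\kappa)$, and the same argument applies to $x'$,

$$\pi_x\to\hat c_1\,(\alpha_{\mathbf i}+g),\qquad\pi_{x'}\to\hat c_1\,(\bar\alpha-\alpha_{\mathbf i}+g)\qquad\text{on }K.$$

The degrees of $y_1,\dots,y_m$ do not depend on $J$. Hence deleting the rows and columns $x,x'$ from $Q_{\mathbf i}$ leaves a matrix $Q'$ that does not depend on $\mathbf i$. By Jacobi's identity for complementary minors and Corollary 2.3,

$$\frac{\det Q'}{\det Q_{\mathbf i}}=\det\Big((Q_{\mathbf i}^{-1})_{vv'}\Big)_{v,v'\in\{x,x'\}}=\frac1{\pi_x\pi_{x'}}+o(1).$$

Therefore, on $K$,

$$\frac{\det Q_{\mathbf i}}{\det Q_{\mathbf j}}\longrightarrow\frac{(\alpha_{\mathbf i}+g)(\bar\alpha-\alpha_{\mathbf i}+g)}{(\alpha_{\mathbf j}+g)(\bar\alpha-\alpha_{\mathbf j}+g)}.\tag{4.1}$$

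For $\mathbf i\ne\mathbf j$, this limit has a pole in $U$. Indeed, $g=-\alpha_{\mathbf j}$ at some point of $U$, and the numerator there equals $(\alpha_{\mathbf i}-\alpha_{\mathbf j})(\bar\alpha-\alpha_{\mathbf i}-\alpha_{\mathbf j})\ne0$.

**Step 4: a linear relation.** We find a box in $\mathcal Z$, as in Erdős's theorem [9]. By five applications of the Cauchy–Schwarz inequality, a fraction at least $\eta^{32}$ of all pairs $(\mathbf i,\mathbf i')$ satisfy

$$\{i_1,i_1'\}\times\dots\times\{i_5,i_5'\}\subset\mathcal Z.$$

A fraction at most $5/N<\eta^{32}$ of the pairs have $i_r=i_r'$ for some $r$. So $\mathcal Z$ contains a box with $32$ distinct corners. Passing to a further subsequence, we may assume that this box does not depend on $n$.

For the graph $G_J$, the entries of $Q(w)$ in the rows and columns $x,x'$ are affine functions of the indicator vector of $J$. All other entries are constant. The determinant is thus a polynomial of degree at most $4$ in this vector. It follows that $\det Q_{\mathbf i}(w)$ is a sum of terms, each depending on at most four of $i_1,\dots,i_5$. Its alternating sum over the corners of the box therefore vanishes:

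$$\sum_{\mathbf i\in\text{box}}\pm\det Q_{\mathbf i}(w)=0\qquad\text{for all }w.$$

These $32$ functions are zero-free in $U$. By Lemma 2.4, one of the limits (4.1) with $\mathbf i\ne\mathbf j$ has no pole in $U$. This contradicts Step 3 and proves part 2.

### 4.3. The number of eigenvalues inside the circle

Fix an open annulus $\mathcal U$ that contains $K\cup\{1/2\}$ and has closure in $\mathbb D^*$. By (2.8), w.h.p. the zeros of $\det Q$ in $\mathcal U$ are those of the holomorphic function $\det\widetilde F$.

Let $\Theta=\operatorname{diag}(1+d_x/d)_{x\in S}$. Summing the inequality $2|\psi_x\psi_y|/\sqrt d\le|\psi_y|^2+|\psi_x|^2/d$ over all pairs with $y\in\operatorname{ch}(x)$ gives $\pm\mathcal A_{SS}\preceq\Theta$. Proposition 2.1 then shows that $\|\Theta^{-1/2}\widetilde F\Theta^{-1/2}\|\le C$ on $\mathcal U$. W.h.p. $\sum_xd_x\le2nd$ and $|S|=o(n)$, so by concavity of the logarithm,

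$$\sup_{\mathcal U}\log|\det\widetilde F|\le C|S|+|S|\log\big(1+2n/|S|\big)=o(n).$$

At $w=1/2$, Theorem 2.2(c) and (2.8) give $\log|\det\widetilde F|\ge-C|S|$. By the Poisson–Jensen formula in $\mathcal U$, the number of zeros in $K$ is at most

$$C\Big(\sup_{\mathcal U}\log|\det\widetilde F|-\log|\det\widetilde F(1/2)|\Big)=o(n).$$

This proves part 3 and completes the proof of Theorem 1.1. ∎
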